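\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\calS}{\mathcal S}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\hD}{\widehat\Delta}

\begin{document}
\title{A Short Proof of the Variable Screening Guarantee for Optimal Decision Stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
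\maketitle

\begin{abstract}
A predictor variable can be scored by the amount of response variance that its best single split explains. Klusowski and Tian showed that ranking by this score recovers the support of a sparse nonparametric model whose marginal projections are smooth or monotone. Their proof combines a correlation inequality for CART, the theorems of Jackson and Bernstein on polynomials, and several concentration bounds. We give a short, self-contained proof built on summation by parts and one exponential moment, in which completing a square handles the noise and the approximation error together. The same lemma serves both the smooth and the monotone case. The simpler argument also gives a stronger theorem. With $n$ observations, $p$ variables, and smoothness of any order $d>0$, a marginal signal of order $(\log(np)/n)^{d/(d+1)}$ suffices, where the earlier exponent was $5d/(6d+5)$.
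\end{abstract}

\section{Introduction}

When a regression problem has far more variables than observations, a natural first step is to examine the variables one at a time and keep those that appear to influence the response. Sure Independence Screening \citep{FL} does this with a linear fit to each variable, and Nonparametric Independence Screening \citep{FFS} does it with a spline fit. Decision trees offer an even cruder fit, namely a step function with one jump, or \emph{decision stump}.

\subsection{Tree based variable screening}

CART \citep{CART} chooses each split so as to reduce the variance of the response as much as possible, and the size of this reduction is widely used to measure the importance of a variable. Kazemitabar et al.\ \citep{KABT} obtained finite sample guarantees for stumps that split at the median. Li et al.\ \citep{LWBKY} bounded the importance that optimized splits assign to noise variables. Klusowski and Tian \citep{KT} then analyzed the ranking produced by optimal stumps, which they named \emph{Single-level Decrease in Impurity} (SDI). Their main result \citep[Theorem 2]{KT} says that, with high probability, SDI puts all relevant variables first when the marginal projections are smooth. A companion result \citep[Theorem 3]{KT} treats monotone projections.

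\subsection{New contributions}

The hard part of these theorems is to show that a relevant variable seldom has a small score. In \citep{KT}, the score is compared with the \emph{normalized} sample covariance between the response and a test function. The constant in that comparison depends on how many observations fall on the flat pieces of the test function. Much of the proof is therefore spent creating flat pieces, counting the observations on them, and controlling the random normalization.

We do not normalize. The plain covariance is linear in the responses, and the exponent in its Chernoff bound is, after completing a square,
$$
\text{approximation error}\;+\;\text{variation of the test function}\;-\;\text{signal}.
$$
The test function then needs no special shape and need not even be continuous. Piecewise Taylor polynomials serve in the smooth case, and the projection itself serves in the monotone case. Beyond elementary inequalities, we use only Hoeffding's lemma, Taylor's theorem, and the equivalence of norms on a finite dimensional space.

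This proves both theorems for every sample size and sparsity level, including the explicit constants of the monotone theorem. In the smooth case it also improves the rate and removes the restriction $d\ge 5/8$. We do not revisit the separate result of \citep{KT} on Gaussian linear models.

\subsection{Organization}

Section \ref{setup} fixes the model, reviews earlier techniques, and defines SDI. Section \ref{preliminaries} contains the two lemmas on which the argument rests. Section \ref{general} proves the main theorems, and Section \ref{comparisons} compares the statements and proofs with those of \citep{KT}. Section \ref{conclusion} concludes. Appendix \ref{sharp}, which the proofs do not use, shows that our lower bound on the score has the right exponent.

\section{Setup and algorithm}\label{setup}

\subsection{Notation}

Bars denote sample means. The sample variance $\hVar$ and sample covariance $\hCov$ are normalized by $1/n$. When a coordinate $X_j$ is fixed, we abbreviate $\hVar(h(X_j))$ to $\hVar(h)$, and similarly for covariances. The total variation of a function $h$ on $\BR$ is $\TV(h)$. A random variable $Z$ is \emph{sub-Gaussian with parameter $K$} if $\BE e^{\lambda Z}\le e^{K\lambda^2/2}$ for all real $\lambda$. By Markov's inequality, this implies $\BP(|Z|>t)\le 2e^{-t^2/(2K)}$ for $t>0$.

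\subsection{Learning setting}

The data are $n\ge2$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$ of $(\bX,Y)$, where $Y=g(\bX)+\varepsilon$. The function $g$ involves only the \emph{relevant} coordinates, which form a set $\calS$ of size $s\ge1$. It need not be additive. The marginal projections, their variances, and the minimum signal strength are
$$
f_j(X_j)=\BE[Y\mid X_j],\qquad V_j=\Var(f_j(X_j)),\qquad v=\min_{j\in\calS}V_j .
$$
We take $v>0$, since the theorems are otherwise vacuous.

\subsection{Prior art}\label{prior}

The idea of bounding the CART criterion from below by a covariance with a test function comes from Klusowski \citep{K}, who averages the criterion over a prior on the split points. Lemma \ref{parts} below is the elementary first step of that method, which we prove by summation by parts. A version with total variation appears in \citep[Lemma 4.1]{KT2}. The deterministic estimate inside the proof of Proposition \ref{monotone} gives \citep[Fact 1]{K} up to a constant factor. Mazumder and Wang \citep{MW} bound population impurity reductions by comparing total variation with variance, and they treat polynomials by finite dimensionality, as we do. Our bound for irrelevant variables is the union bound of \citep{LWBKY,KT}, and the pairing of observations in Lemma \ref{key} goes back to Hoeffding \citep{H}. What we add is Lemma \ref{key} and its use with discontinuous approximations.

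We know of no other proof of the smooth theorem of \citep{KT}. Banihashem et al.\ \citep{BHS} give a direct analysis of stumps for additive models with independent variables and monotone components. They measure the signal by the gap between the means on the two sides of the median, which can vanish for a nonconstant smooth projection. Xu et al.\ \citep{XCT} prove uniform concentration of empirical impurity reductions around their population values. That route gives a failure exponent proportional to $n$ times the population reduction. By Appendix \ref{sharp}, this can be much smaller than the exponent of order $nv$ that \citep{KT} asserts for relevant variables.

\subsection{The SDI algorithm}\label{sdi}

A split of $X_j$ at $z$ sends the $N_L$ observations with $X_{ij}\le z$ to the left and the other $N_R$ to the right. If the mean responses of the two groups are $\overline Y_L$ and $\overline Y_R$, the split lowers the mean squared residual by
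\begin{equation}\label{LR}
\hD(z;X_j,Y)=\frac{N_LN_R}{n^2}\,(\overline Y_L-\overline Y_R)^2,
\end{equation}
which is read as zero if a group is empty. SDI ranks the variables in decreasing order of the score $\hD_j=\max_z\hD(z;X_j,Y)$.

For fixed $j$, let $x_1\le\dots\le x_n$ be the sorted values of $X_{1j},\dots,X_{nj}$, with ties ordered by sample index, and let $y_1,\dots,y_n$ be the matching responses. Put $S_k=\sum_{i\le k}(y_i-\overline Y)$. When $N_L=k$, we have $\overline Y_L-\overline Y_R=S_k/k+S_k/(n-k)$, and so
\begin{equation}\label{cusum}
\hD_j=\max_{k:\;x_k<x_{k+1}}\frac{S_k^2}{k(n-k)},
\end{equation}
where an empty maximum is zero.\footnote{The pseudocode in \citep{KT} maximizes over all $1\le k<n$, even in the presence of ties. Every proof below applies to that variant without change.}

\section{Preliminaries}\label{preliminaries}

Fix a coordinate $j$. We measure the roughness of a function $h$ along the data by
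$$
J(h)=\sum_{k=1}^{n-1}\frac{\sqrt{k(n-k)}}{n}\,\big|h(x_{k+1})-h(x_k)\big|.
$$
Each weight is at most $1/2$, so $2J(h)\le\TV(h)$. The first lemma says that when the score is small, the response has small covariance with every function that is not too rough.

\begin{lemma}\label{parts}
Every function $h$ satisfies $\hCov(h,Y)\le J(h)\,\hD_j^{1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{parts}]
Since $S_0=S_n=0$, summation by parts gives
$$
\hCov(h,Y)=\frac1n\sum_{k=1}^n h(x_k)(S_k-S_{k-1})=\frac1n\sum_{k=1}^{n-1}\big(h(x_k)-h(x_{k+1})\big)S_k .
$$
Terms with $x_k=x_{k+1}$ vanish. In the others, $|S_k|\le\sqrt{k(n-k)}\,\hD_j^{1/2}$ by \eqref{cusum}.
\end{proof}

Next, suppose that for some $K>0$, almost surely,
\begin{equation}\label{subg}
f_j(X_j)^2\le K,\quad\text{and given $X_j$,}\quad Y-f_j(X_j)\text{ is sub-Gaussian with parameter }K.
\end{equation}
Write $\BP_j$ and $\BE_j$ for probability and expectation given $X_{1j},\dots,X_{nj}$. Under $\BP_j$ the $y_i$ are independent. Hence, for any coefficients $b_i$ determined by $X_{1j},\dots,X_{nj}$,
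\begin{equation}\label{mgf}
\BE_j\exp\Big(\sum_{i=1}^n b_iy_i\Big)\le\exp\Big(\sum_{i=1}^n b_if_j(x_i)+\frac K2\sum_{i=1}^n b_i^2\Big).
\end{equation}
The second lemma contains all the probability that we need for relevant variables.

\begin{lemma}\label{key}
Assume \eqref{subg} and let $\gamma>0$. If a measurable function $h$ satisfies
\begin{equation}\label{test}
\hVar(f_j-h)+2\sqrt\gamma\,J(h)\le\frac{\hVar(f_j)}{2}+\frac{V_j}{12}\qquad\text{almost surely},
\end{equation}
then $\BP(\hD_j\le\gamma)\le\exp\big(-(n-1)V_j/(32K)\big)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
By Lemma \ref{parts}, the event $\hD_j\le\gamma$ implies $\sqrt\gamma J(h)-\hCov(h,Y)\ge0$. Apply Markov's inequality, then \eqref{mgf} with $b_i=-(h(x_i)-\overline h)/K$, and complete the square:
\begin{align*}
\BP_j(\hD_j\le\gamma)
&\le\BE_j\exp\Big(\frac nK\big[\sqrt\gamma J(h)-\hCov(h,Y)\big]\Big)\\
&\le\exp\Big(\frac n{2K}\big[2\sqrt\gamma J(h)-2\hCov(h,f_j)+\hVar(h)\big]\Big)\\
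&=\exp\Big(\frac n{2K}\big[2\sqrt\gamma J(h)+\hVar(f_j-h)-\hVar(f_j)\big]\Big)\\
&\le\exp\Big(\frac{nV_j}{24K}-\frac{n\hVar(f_j)}{4K}\Big).
\end{align*}
To average this bound, group the unsorted observations into $m=\lfloor n/2\rfloor$ pairs. Since $(a-t)^2+(b-t)^2\ge(a-b)^2/2$ for all real $a,b,t$,
$$
\frac{n\hVar(f_j)}{4K}\ge\sum_{l=1}^mW_l,\qquad W_l=\frac{\big(f_j(X_{2l-1,j})-f_j(X_{2l,j})\big)^2}{8K}.
$$
The $W_l$ are independent, lie in $[0,1/2]$, and have mean $V_j/(4K)$. On that interval $e^{-w}\le1-w+w^2/2\le1-3w/4$, so $\BE e^{-W_l}\le\exp(-3V_j/(16K))$. Using $n\le3m$ and $2m\ge n-1$, we conclude that
\[
\BP(\hD_j\le\gamma)\le\exp\Big(\frac{mV_j}{8K}-\frac{3mV_j}{16K}\Big)\le\exp\Big(-\frac{(n-1)V_j}{32K}\Big).\qedhere
\]
\end{proof}

\section{SDI for nonparametric models}\label{general}

We now list the hypotheses, exhibit a function $h$ satisfying \eqref{test} in each of the two cases, and deduce the ranking guarantees.

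\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{A1}
$\|g\|_\infty\le B<\infty$.
\end{assumption}

\begin{assumption}[Smoothness]\label{A2}
There are an integer $r\ge0$ and constants $\alpha\in(0,1]$ and $L>0$ such that, for each $j\in\calS$, the function $f_j$ has $r$ derivatives on $[0,1]$ and $|f_j^{(r)}(x)-f_j^{(r)}(x')|\le L|x-x'|^\alpha$ there. We set $d=r+\alpha$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{A3}
For each $j\in\calS$, the function $f_j$ is nondecreasing or nonincreasing.
\end{assumption}

\begin{assumption}[Partial orthogonality]\label{A4}
The vector $(X_j)_{j\in\calS}$ is independent of the vector $(X_j)_{j\notin\calS}$.
\end{assumption}

\begin{assumption}[Uniform marginals]\label{A5}
$X_j\sim\mathrm{Uniform}([0,1])$ for each $j\in\calS$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{A6}
Given $\bX$, the noise $\varepsilon$ is centered and sub-Gaussian with parameter $\sigma^2$.
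\end{assumption}

\subsection{Discussion of the assumptions}

These are the assumptions of \citep{KT}, in the same order, except that we require smoothness only on $[0,1]$ and allow every $d>0$. The relevant variables may depend on one another in any way.

From now on we set
$$
K=B^2+\sigma^2 .
$$
With this choice, Assumptions \ref{A1} and \ref{A6} imply \eqref{subg} for every $j$. Indeed, $f_j(X_j)=\BE[g(\bX)\mid X_j]$ lies in $[-B,B]$, which also shows that $V_j\le B^2$. Hoeffding's lemma \citep{H} states that if $U$ takes values in $[-B,B]$, then $U-\BE U$ is sub-Gaussian with parameter $B^2$. Conditioning first on $\bX$ and then applying that lemma given $X_j$, we obtain
$$
\BE\big[e^{\lambda(Y-f_j(X_j))}\mid X_j\big]\le e^{\sigma^2\lambda^2/2}\,\BE\big[e^{\lambda(g(\bX)-f_j(X_j))}\mid X_j\big]\le e^{K\lambda^2/2}.
$$

\subsection{Theory for variable ranking and model selection}

\subsubsection{Preliminary results}

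We begin with lower bounds on the score of a relevant variable.

\begin{proposition}\label{smooth}
There is a constant $c>0$, determined by $B$, $L$, $r$, and $\alpha$, such that Assumptions \ref{A1}, \ref{A2}, \ref{A5}, and \ref{A6} imply, for each $j\in\calS$,
$$
\BP\big(\hD_j\le c\,V_j^{1+1/d}\big)\le\exp\Big(-\frac{(n-1)V_j}{32K}\Big).
$$
\end{proposition}

\begin{proposition}\label{monotone}
Assumptions \ref{A1}, \ref{A3}, and \ref{A6} imply, for each $j\in\calS$,
$$
\BP\Big(\hD_j\le\frac{V_j}{48(1+\log n)}\Big)\le\exp\Big(-\frac{(n-1)V_j}{32K}\Big).
$$
\end{proposition}

\begin{proof}[Proof of Proposition \ref{smooth}]
Partition $[0,1]$ into $M=\lceil(5L/\sqrt{V_j})^{1/d}\rceil$ intervals of equal length. On each interval, let $h$ be the Taylor polynomial of degree $r$ of $f_j-\BE Y$ at the midpoint, and let $h=0$ outside $[0,1]$. By Taylor's theorem,
$$
|f_j-\BE Y-h|\le LM^{-d}\le\sqrt{V_j}/5\qquad\text{on }[0,1].
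$$
Hence $\hVar(f_j-h)\le V_j/25$. Also $\int_0^1|h|\le\frac65\sqrt{V_j}$, because $\int_0^1|f_j-\BE Y|\le\sqrt{V_j}$ when $X_j$ is uniform.

There is a constant $A_r$ such that $\TV(q\mathbf 1_I)\le A_r|I|^{-1}\int_I|q|$ for every interval $I$ of finite positive length and every polynomial $q$ of degree at most $r$. Indeed, both sides are invariant under affine changes of variable, and for $I=[0,1]$ they are norms on the same finite dimensional space. Summing over the $M$ intervals gives
$$
2J(h)\le\TV(h)\le A_rM\int_0^1|h|\le\tfrac65A_rM\sqrt{V_j}.
$$
So whenever $\sqrt\gamma\le\sqrt{V_j}/(30A_rM)$, the left side of \eqref{test} is at most $2V_j/25\le V_j/12$. Since $V_j\le B^2$, we have $M\le\big((5L)^{1/d}+B^{1/d}\big)V_j^{-1/(2d)}$. Lemma \ref{key} therefore applies with $\gamma=cV_j^{1+1/d}$, where $c=\big[30A_r\big((5L)^{1/d}+B^{1/d}\big)\big]^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{monotone}]
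Take $h=f_j$. Put $a_k=f_j(x_k)-\overline{f_j}$ and $w_k=\sqrt{\min(k,n-k)}$, so that $w_0=w_n=0$ and $k(n-k)\le nw_k^2$. The increments of $(a_k)$ have a common sign, so
$$
\sqrt n\,J(f_j)\le\Big|\sum_{k=1}^{n-1}w_k(a_{k+1}-a_k)\Big|=\Big|\sum_{k=1}^na_k(w_k-w_{k-1})\Big|.
$$
By the Cauchy--Schwarz inequality and the bound $(\sqrt k-\sqrt{k-1})^2\le1/k$,
$$
J(f_j)^2\le2\hVar(f_j)\sum_{1\le k\le n/2}\big(\sqrt k-\sqrt{k-1}\big)^2\le2(1+\log n)\hVar(f_j).
$$
For $\gamma=V_j/(48(1+\log n))$, this gives
$$
2\sqrt\gamma J(f_j)\le2\sqrt{\frac{\hVar(f_j)}2\cdot\frac{V_j}{12}}\le\frac{\hVar(f_j)}2+\frac{V_j}{12},
$$
and Lemma \ref{key} applies.
\end{proof}

It remains to bound the score of an irrelevant variable from above.

\begin{lemma}\label{null}
Assumptions \ref{A1}, \ref{A4}, and \ref{A6} imply $\BP(\hD_j>\gamma)\le2n\exp(-n\gamma/(2K))$ for each $j\notin\calS$ and $\gamma>0$.
\end{lemma}

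\begin{proof}[Proof of Lemma \ref{null}]
The variable $X_j$ is independent of $g(\bX)$, so $f_j$ is constant. The coefficients in $S_k=\sum_i(\mathbf 1(i\le k)-k/n)\,y_i$ sum to zero, and their squares sum to $k(n-k)/n$. By \eqref{mgf}, $S_k$ is sub-Gaussian with parameter $Kk(n-k)/n$. Thus $\BP(S_k^2>\gamma k(n-k))\le2\exp(-n\gamma/(2K))$ for $1\le k<n$. Sum over $k$ and use \eqref{cusum}.
\end{proof}

\subsubsection{Main results}

Let $\widehat\calS$ index the $s$ largest scores, with ties broken in any way.

\begin{theorem}\label{thm smooth}
Under Assumptions \ref{A1}, \ref{A2}, \ref{A4}, \ref{A5}, and \ref{A6}, and with $c$ as in Proposition \ref{smooth},
\begin{equation}\label{bound smooth}
\BP(\widehat\calS\ne\calS)\le s\exp\Big(-\frac{(n-1)v}{32K}\Big)+2n(p-s)\exp\Big(-\frac{cnv^{1+1/d}}{2K}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm monotone}
Under Assumptions \ref{A1}, \ref{A3}, \ref{A4}, and \ref{A6},
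\begin{equation}\label{bound monotone}
\BP(\widehat\calS\ne\calS)\le s\exp\Big(-\frac{(n-1)v}{32K}\Big)+2n(p-s)\exp\Big(-\frac{nv}{96K(1+\log n)}\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm smooth} and \ref{thm monotone}]
Take $\gamma=cv^{1+1/d}$ in the first case and $\gamma=v/(48(1+\log n))$ in the second. For $j\in\calS$ we have $V_j\ge v$, so Proposition \ref{smooth} or \ref{monotone} gives $\BP(\hD_j\le\gamma)\le\exp(-(n-1)v/(32K))$. For $j\notin\calS$, use Lemma \ref{null}. By a union bound, outside an event of at most the stated probability,
$$
\max_{j\notin\calS}\hD_j\le\gamma<\min_{j\in\calS}\hD_j,
$$
and then $\widehat\calS=\calS$.
\end{proof}

\begin{remark}
The last display shows that the threshold rule $\{j:\hD_j>\gamma\}$ obeys the same bounds. This rule uses $v$ in place of knowledge of $s$.
\end{remark}

\subsection{Minimum signal strengths}

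Since $v\le B^2$, the right side of \eqref{bound smooth} is at most $3np\exp(-c'nv^{1+1/d})$, where $c'>0$ depends only on $B,\sigma,L,r,\alpha$. SDI therefore recovers $\calS$ with probability at least $1-1/n$ once
$$
v\ge C\Big(\frac{\log(np)}{n}\Big)^{d/(d+1)},
$$
for a constant $C$ depending on the same quantities. The corresponding threshold in \citep{KT} has order $(\log(n)\log(n(p-s))/n)^{5d/(6d+5)}$. For $d=2$, for example, the exponent rises from $10/17$ to $2/3$.

\section{Comparing with the original analysis}\label{comparisons}

\paragraph{\textit{The smooth case}}
Proposition 1 of \citep{KT} asserts that $\hD_j\ge C_2V_j^{6/5+1/d}/\log n$ except with probability $(4n+2)\exp(-C_1nV_j)$. With the same constants, Theorem 2 of \citep{KT} bounds $\BP(\widehat\calS\ne\calS)$ by
$$
s(4n+2)\exp(-C_1nv)+4n(p-s)\exp\Big(-\frac{nC_2v^{6/5+1/d}}{24K\log n}\Big).
$$
Take $C_1=1/(64K)$ and $C_2=cB^{-2/5}\log2$. For $n\ge2$ and $0<t\le B^2$,
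$$
C_1nt\le\frac{(n-1)t}{32K}\qquad\text{and}\qquad\frac{C_2t^{6/5+1/d}}{\log n}\le c\,t^{1+1/d}.
$$
Both assertions thus follow, term by term, from Proposition \ref{smooth} and Theorem \ref{thm smooth}. Our $C_2$ depends on $L$. So do the constants in the proof of \citep[Proposition 1]{KT}, although its statement omits $L$ from the list. Appendix \ref{sharp} shows that this dependence is unavoidable.

\paragraph{\textit{The monotone case}}
Theorem 3 of \citep{KT} bounds $\BP(\widehat\calS\ne\calS)$ by
$$
2s\exp\Big(-\frac{(n-1)v}{32K}\Big)+4n(p-s)\exp\Big(-\frac{nv}{96K(1+\log(2n))}\Big),
$$
which exceeds \eqref{bound monotone} term by term. Our intermediate constant $48$ in Proposition \ref{monotone} is larger than the $16$ of \citep[Proposition 2]{KT}, but the sharper Lemma \ref{null} makes up for it.

\paragraph{\textit{The proofs}}
The original proof of the smooth theorem has four groups of steps that are removed or shortened here.
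\begin{enumerate}
\item It imports \citep[Lemma A.4]{K}, whose proof optimizes over functions with a given number of stationary intervals by solving a quadratic program. We need only the summation by parts in Lemma \ref{parts}.
\item It approximates $f_j$ by Jackson's theorem, flattens the polynomial near its extrema, bounds the resulting error by Bernstein's inequality, and counts the observations on each flat piece by Chernoff bounds. We use piecewise Taylor polynomials, for which \eqref{test} holds for every sample in $[0,1]$.
\item It controls a normalized covariance with a perturbation lemma, the Maurer--Pontil inequality for sample variances, and a separate tail bound for the noise. Lemma \ref{key} replaces all three.
\item It bounds the score from above by splitting it into three terms. Lemma \ref{null} treats $S_k$ as a single linear form.
\end{enumerate}
The flattening in the second step is also the source of the extra $1/5$ in the original exponent.

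\section{Discussion and conclusion}\label{conclusion}

Optimal stumps detect a variable whenever its marginal projection is close to a function of small weighted variation. Lemma \ref{key} makes this precise, and smoothness and monotonicity are two ways to verify its hypothesis. Other function classes can be treated by supplying another function $h$, with no further probabilistic work. Like the original argument, ours concerns only the root node and says nothing about variables whose marginal projections are constant.

\appendix
\section{Sharpness of Proposition \ref{smooth}}\label{sharp}

In both examples below, $\calS=\{1\}$, the variable $X_1$ is uniform on $[0,1]$, and $Y=f_1(X_1)$.

\paragraph{\textit{The exponent $1+1/d$ cannot be lowered}}
For an integer $M\ge1$, put $a=M^{-d-1}$ and $f_1=F'$, where
$$
F(z)=a\big[\sin(2\pi(M+1)z)-\sin(2\pi Mz)\big]=2a\sin(\pi z)\cos((2M+1)\pi z).
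$$
A sinusoid of amplitude $A$ and angular frequency $\omega$ satisfies Assumption \ref{A2} with constant $2A\omega^d$. Hence we may take $B=6\pi$ and $L=4(4\pi)^{d+1}$ for every $M$. Moreover, $\BE Y=0$ and $V_1=2\pi^2a^2(M^2+(M+1)^2)$, so that $V_1\ge16M^{-2d}$ and $V_1\to0$ as $M\to\infty$.

Fix $M$ and $\delta\in(0,1/2)$, and let $n\to\infty$. By the uniform law of large numbers over half-lines, almost surely and uniformly in $z\in[\delta,1-\delta]$,
$$
\hD(z;X_1,Y)\to\frac{F(z)^2}{z(1-z)}\le16a^2,
$$
where we used $\sin^2(\pi z)\le4z(1-z)$. By \eqref{LR}, every other split has reduction at most $4B^2\min(N_L,N_R)/n\le4B^2\delta+o(1)$. Letting $\delta\to0$ gives $\limsup_n\hD_1\le16a^2\le V_1^{1+1/d}$ almost surely. As $V_1$ can be arbitrarily small, Proposition \ref{smooth} fails with any smaller exponent.

\paragraph{\textit{The constants must depend on $L$}}
Take $f_1(x)=\cos(2\pi Mx)$, so that $B=1$ and $V_1=1/2$ for every $M$. Now fix $n$ and let $M\to\infty$. The pair $(X_1,MX_1\bmod1)$ converges in law to a pair of independent uniform variables, and the score is continuous in the data away from ties. So $\hD_1$ converges in law to the score of an irrelevant variable, and Lemma \ref{null} gives
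$$
\limsup_{M\to\infty}\BP(\hD_1\ge2\gamma)\le2n\exp(-n\gamma/(2K)).
$$
If $\gamma$ is any fixed positive multiple of $1/\log n$, the right side tends to zero as $n$ grows. Therefore neither Proposition \ref{smooth} nor \citep[Proposition 1]{KT} can hold with constants free of $L$.

\begin{thebibliography}{99}

\bibitem{BHS}
K.~Banihashem, M.~Hajiaghayi, and M.~Springer.
Optimal sparse recovery with decision stumps.
In \emph{AAAI Conference on Artificial Intelligence}, 2023. arXiv:2303.04301.

\bibitem{CART}
L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone.
\emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{FFS}
J.~Fan, Y.~Feng, and R.~Song.
Nonparametric independence screening in sparse ultra-high-dimensional additive models.
\emph{Journal of the American Statistical Association}, 106:544--557, 2011.

\bibitem{FL}
J.~Fan and J.~Lv.
Sure independence screening for ultrahigh dimensional feature space.
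\emph{Journal of the Royal Statistical Society, Series B}, 70:849--911, 2008.

\bibitem{H}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KABT}
S.~J. Kazemitabar, A.~A. Amini, A.~Bloniarz, and A.~Talwalkar.
Variable importance using decision trees.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{K}
J.~M. Klusowski.
Sparse learning with CART.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.04266.

\bibitem{KT}
J.~M. Klusowski and P.~M. Tian.
Nonparametric variable screening with optimal decision stumps.
arXiv:2011.02683, 2020. Conference version in \emph{AISTATS}, PMLR 130:748--756, 2021. All numbering and comparisons here refer to the arXiv version.

\bibitem{KT2}
J.~M. Klusowski and P.~M. Tian.
Large scale prediction with decision trees.
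\emph{Journal of the American Statistical Association}, 119, 2024. arXiv:2104.13881.

\bibitem{LWBKY}
X.~Li, Y.~Wang, S.~Basu, K.~Kumbier, and B.~Yu.
A debiased MDI feature importance measure for random forests.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{MW}
R.~Mazumder and H.~Wang.
On the convergence of CART under sufficient impurity decrease condition.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.17114.

\bibitem{XCT}
Z.~Xu, Y.~Cai, and Y.~S. Tan.
On stopping rules and spatial adaptation for CART.
arXiv:2608.15649, 2026.

\end{thebibliography}

\end{document}
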